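# A converse to the sparse recovery view: robust linear RNNs are approximately compressed skip-gram vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-memory recurrent networks can compute compressed Bag-of-n-Gram (BonG) vectors, and it has been suggested that this accounts for much of their power. Here we prove a converse for linear RNNs, whose update is linear in the state but may depend arbitrarily on the current word and its position.

Let the state have dimension $d$, and let the *sensitivity* $s$ be the effect on the embedding of replacing one word, summed over positions. We show that the embedding is within $7s\sqrt d/n$ of a linear transformation of the vector of *skip-grams* of even order $n$, meaning tuples of at most $n$ words together with their positions. The bound has no further dependence on document length, vocabulary size or the weights. It holds uniformly over documents, and also on average over any distribution, with $s$ then measured on splices of documents from that distribution.

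For $n\ge\sqrt d$ the rate is optimal, up to a constant for the average error and up to a logarithm for the uniform error. We extend the bound to deep stacks of layers with bounded gain. For a fixed position-independent network that tolerates insertions and deletions, ordinary contiguous n-grams suffice, with a constant depending on the network. Linearity matters: a nonlinear recurrent network of sensitivity at most 1 can require order $2^{\Omega(d^{1/3})}$.

## 1 Introduction

A recurrent network turns a document into a vector by reading it once with limited memory. Linear classifiers over n-gram counts are often hard for such networks to beat. The paper [2], later developed into (Arora et al. 2018)[3], offered an explanation from compressed sensing. A small recurrent network can compute $Ax$, where $x$ is the BonG vector and $A$ is a good sensing matrix, and this embedding is nearly as useful as $x$ for linear classification. Its authors proposed that much of the power of text embeddings has this source.

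Their theorem concerns one particular choice of weights. The proposal concerns whatever weights training produces, so it calls for a theorem in the other direction. When is a recurrent embedding *forced* to be a linear compression of n-gram information?

Some assumption is needed. One memory cell can track the parity of the number of occurrences of a word, and parity is uncorrelated with every feature that misses a position. But parity is brittle, since replacing any one word can flip it. An embedding of the topic or sentiment of a long document should change little when one word is replaced.

We show that this kind of robustness is enough when the recurrence is linear in the state. That class contains the unigram and bigram networks of [2], weighted automata, and the recurrences of selective state-space models (Gu and Dao 2023)[9] with gates computed from the current word. Our main result (Theorem 2.1) is that skip-grams of order

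$$n=O\big(s\sqrt d/\epsilon\big)$$

reproduce every such embedding to error $\epsilon$. Thus at fixed sensitivity and accuracy, the number of words whose interaction matters is at most of the order of the square root of the memory, however long the document. We assume nothing about stability, forgetting or numerical precision, and nothing about independence of the words.

The result is also a lower bound on memory. Suppose two classes of documents have the same skip-gram statistics up to order $n$. A linear RNN whose mean scores on the classes differ by 1 must then have $s\sqrt d=\Omega(n)$.

Section 4 proves the theorem, with extensions to deep networks of bounded gain and to contiguous n-grams. Section 5 shows that the rate is essentially optimal, and that nonlinear recurrences can exceed it exponentially.

## 2 The embeddings

A document is a sequence $x=(x_1,\dots,x_k)$ of words from a vocabulary $\Sigma$ of size $V$. Vector norms are Euclidean.

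**Skip-grams.** A skip-gram of order $j$ specifies $j$ positions and a word for each. Let $S_n(x)$ be the sparse 0/1 vector recording which skip-grams of orders $0,\dots,n$ occur in $x$. The linear functions of $S_n(x)$ form the space $\mathcal P_n$ spanned by functions of at most $n$ positions. Note that $\mathcal P_i\cdot\mathcal P_j\subseteq\mathcal P_{i+j}$.

If documents begin with a special start symbol, these features are among the counts of $(n+1)$-tuples of words with prescribed gaps. We write $B_n(x)$ for the ordinary BonG vector, which counts contiguous strings of lengths $1,\dots,n$.

**Linear RNNs.** A linear RNN of dimension $d$ computes

$$h_t=M_t(x_t)\,h_{t-1}\in\mathbb R^d,\qquad F(x)=Rh_k .$$

The initial state $h_0$, the matrices $M_t(w)$ and the readout matrix $R$ are arbitrary. A bias term costs one extra coordinate. Pooling an output over time costs one extra coordinate per output.

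**Sensitivity.** For two documents $x,y$ put

$$D_t(x,y)=F(x_1,\dots,x_t,y_{t+1},\dots,y_k)-F(x_1,\dots,x_{t-1},y_t,\dots,y_k).$$

This is the effect of replacing one word at the seam of a spliced document. For distributions $\mu,\nu$ on documents, define

$$s(F)=\sum_{t=1}^k\max_{x,y}\|D_t(x,y)\|,\qquad s_{\mu,\nu}(F)=\sum_{t=1}^k\Big(\mathbb E_{x\sim\mu,\,y\sim\nu}\|D_t(x,y)\|^2\Big)^{1/2},$$

where $x$ and $y$ are independent. Write $s_\mu=s_{\mu,\mu}$, so that $s_\mu\le s$.

If no single replacement moves $F$ by more than $L/k$, then $s(F)\le L$. For unit word vectors $v_w$, the unigram embedding $\frac1k\sum_t v_{x_t}$ has $s\le2$, and the bigram embedding $\frac1k\sum_t v_{x_t}v_{x_{t+1}}^T$ has $s\le4$.

**Theorem 2.1** (Skip-gram classifiers do almost as well as robust linear RNNs)**.** *Let $F$ be computed by a linear RNN of dimension $d$, and let $n\ge2$ be even.*

*(a) There is a matrix $A$ such that every document $x$ satisfies*

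$$\|F(x)-AS_n(x)\|\le\frac{7\sqrt d}{n}\,s(F).$$

*(b) For every distribution $\mu$ on documents there is a matrix $A$ such that*

$$\mathbb E_{x\sim\mu}\|F(x)-AS_n(x)\|\le\frac{7\sqrt d}{n}\,s_\mu(F).$$

The matrix in (b) serves all downstream tasks at once. Take any labels, any loss that is 1-Lipschitz in the score, and any linear classifier $\theta$ on $F(x)$. The classifier $A^T\theta$ on $S_n(x)$ has expected loss at most $7\|\theta\|\sqrt d\,s_\mu(F)/n$ larger. We make no claim about the norm of $A$ or its isometry properties.

## 3 Related Work

Earlier approximations of recurrent networks by low-order features restrict the dynamics. Boyd and Chua (1985)[6] approximate systems with fading memory by Volterra series, and Miller and Hardt (2019)[14] truncate contractive networks to a recent window. Muca Cirone et al. (2024)[15] describe selective state-space models by signature expansions, a continuous analogue of skip-grams. The usual truncation bound for such expansions depends on $\sum_t\|M_t-I\|$, which is of order $k$ even for the bigram network of [2]. Theorem 2.1 allows fast, slow and permanent memory to interact, and its bound involves only the dimension and the input-output behavior.

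Peng et al. (2018)[17] relate gated recurrences to weighted automata. Merrill et al. (2026)[13] compare linear and nonlinear RNNs through parallel complexity. Sharan et al. (2018)[19] show that short windows suffice for next-word prediction, on average over time, when the past and future share little information. Newman (2002)[16] gives constant-query property testers for oblivious read-once branching programs of constant width, which have finitely many states.

Our main tool comes from quantum query complexity, although no quantum algorithm appears below. The matrix in Lemma 4.1 is, up to normalization, the one that Belovs (2023)[4] uses to turn a dual polynomial into an adversary bound. We reprove the estimate in the form we need. Decomposing $f(x)-f(y)$ by positions, and composing such decompositions, is also part of the adversary method (Lee et al. 2011)[10]. Exact evaluation of automata and semigroup products has been studied in the query model (Aaronson et al. 2019, Lee and Santha 2026)[1, 11]. There the cost grows polynomially with the length except in degenerate cases.

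What we add is that robustness and linear memory together give such a decomposition, at a total cost independent of the length. We also show that the resulting rate is sharp.

**Duality recap.** Call $\mu,\nu$ *$n$-indistinguishable* if they have the same marginal on every set of at most $n$ positions. Equivalently, they give every $p\in\mathcal P_n$ the same mean. This notion is dual to approximation (Bogdanov et al. 2016)[5].

For a scalar or vector function $\Psi$, write $\Psi\perp\mathcal P_n$ if $\sum_x\Psi(x)p(x)=0$ for all $p\in\mathcal P_n$. The following is the Hahn–Banach formula for the distance to a subspace.

**Lemma 3.1** (Duality)**.** *The value of $\min_A\max_x\|F(x)-AS_n(x)\|$ is the maximum of $\sum_x\langle\Psi(x),F(x)\rangle$ over $\Psi\perp\mathcal P_n$ with $\sum_x\|\Psi(x)\|\le1$. The value of $\min_A\mathbb E_\mu\|F(x)-AS_n(x)\|$ is the maximum of the same sum over $\Psi\perp\mathcal P_n$ with $\|\Psi(x)\|\le\mu(x)$ for all $x$.*

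## 4 Provable properties of robust embeddings

### 4.1 Connecting skip-gram statistics and sensitivity

Suppose indistinguishable distributions could be coupled so that each word rarely differs. Then every function of low sensitivity would have nearly the same mean under both. Such a coupling need not exist, as Section 5.2 shows. However, a *signed* coupling always exists, and it is good enough for functions of low rank.

Write $\|a\|_\mu$ for the norm in $L^2(\mu)$.

**Lemma 4.1** (Signed coupling, after Belovs)**.** *Let $\mu,\nu$ be $2m$-indistinguishable, with $m\ge1$. There is a real matrix $\Gamma(x,y)$, supported on $\operatorname{supp}\mu\times\operatorname{supp}\nu$, with row sums $\mu$ and column sums $\nu$, that has the following property. For every function $\chi$ of one position with $|\chi|\le1$, and all real functions $a,b$,*

$$\Big|\sum_{x,y}\Gamma(x,y)\big(\chi(x)-\chi(y)\big)a(x)b(y)\Big|\le\frac2m\|a\|_\mu\|b\|_\nu. \tag{1}$$

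*Proof.* The inner products of $L^2(\mu)$ and $L^2(\nu)$ agree on $\mathcal P_m$. So $\mathcal P_m$, modulo functions of norm zero, is a subspace of both. Decompose it orthogonally as $H_0\oplus\dots\oplus H_m$, where $H_0\oplus\dots\oplus H_j$ is the image of $\mathcal P_j$.

Let $a_j$ be the projection of $a$ to $H_j$ in $L^2(\mu)$, and let $b_j$ be the projection of $b$ to $H_j$ in $L^2(\nu)$. Define $\Gamma$ by its bilinear form

$$\Gamma[a,b]=\sum_{x,y}\Gamma(x,y)a(x)b(y)=\sum_{j=0}^m\Big(1-\frac jm\Big)\langle a_j,b_j\rangle .$$

This depends only on the values of $a$ and $b$ on the respective supports. Since $H_0$ consists of the constants, $\Gamma[a,1]=\mathbb E_\mu a$ and $\Gamma[1,b]=\mathbb E_\nu b$. This gives the row and column sums.

For $j<m$ we have $\chi H_j\subseteq H_{j-1}\oplus H_j\oplus H_{j+1}$, with $H_{-1}=0$. Indeed, $\chi H_j$ lies in the image of $\mathcal P_{j+1}$. It is orthogonal to $H_i$ for $i\le j-2$, because $\chi H_i$ lies in the image of $\mathcal P_{j-1}$.

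For $|i-j|\le1$ and $\min(i,j)<m$, put $c_{ij}=\mathbb E[a_i\chi b_j]$. The function being averaged belongs to $\mathcal P_{2m}$, so either distribution may be used. Summing over these pairs,

$$\Gamma[\chi a,b]=\sum_{i,j}\Big(1-\frac jm\Big)c_{ij},\qquad \Gamma[a,\chi b]=\sum_{i,j}\Big(1-\frac im\Big)c_{ij}.$$

The diagonal terms cancel in the difference. Its absolute value is therefore at most $\frac1m\sum_{|i-j|=1}\|a_i\|\|b_j\|$. The Cauchy–Schwarz and Bessel inequalities give (1). □

**Theorem 4.2** (Indistinguishable classes need memory or sensitivity)**.** *Let $n\ge2$ be even and let $\mu,\nu$ be $n$-indistinguishable. If a linear RNN of dimension $d$ computes the scalar function $f$, then*

$$|\mathbb E_\mu f-\mathbb E_\nu f|\le\frac{4\sqrt{2d}}{n}\,s_{\mu,\nu}(f).$$

*Proof.* Take $\Gamma$ from Lemma 4.1 with $m=n/2$. The differences $D_t(x,y)$ sum to $f(x)-f(y)$, so

$$\mathbb E_\mu f-\mathbb E_\nu f=\sum_{t=1}^k\sum_{x,y}\Gamma(x,y)D_t(x,y). \tag{2}$$

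Fix $t$. On the product of the supports, take a singular value decomposition

$$D_t(x,y)=\sum_i\sigma_i\,a^{(i)}(x)\,b^{(i)}(y),$$

with the $a^{(i)}$ orthonormal in $L^2(\mu)$ and the $b^{(i)}$ orthonormal in $L^2(\nu)$.

Give each word an independent uniform sign, and let $\chi(x)$ be the sign of $x_t$. Then

$$\mathbf 1[x_t\ne y_t]=\mathbb E_\chi\big[\chi(x)(\chi(x)-\chi(y))\big].$$

Since $D_t$ vanishes when $x_t=y_t$, multiplying it by this indicator changes nothing. Apply (1) to each pair $\chi a^{(i)},b^{(i)}$ and average over $\chi$. This gives

$$\Big|\sum_{x,y}\Gamma(x,y)D_t(x,y)\Big|\le\frac4n\sum_i\sigma_i. \tag{3}$$

So far $f$ could be any function. For a linear RNN,

$$f(x_1,\dots,x_t,y_{t+1},\dots,y_k)=\big(RM_k(y_k)\cdots M_{t+1}(y_{t+1})\big)\,h_t(x),$$

which has rank at most $d$ as a matrix in $(x,y)$. The same holds with $t-1$ in place of $t$, so $D_t$ has rank at most $2d$. Hence

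$$\sum_i\sigma_i\le\sqrt{2d}\Big(\sum_i\sigma_i^2\Big)^{1/2}=\sqrt{2d}\,\big(\mathbb E_{\mu\times\nu}D_t^2\big)^{1/2}.$$

Substitute this in (3) and sum over $t$. □

### 4.2 Proving Theorem 2.1

*Proof.* First let $f$ be scalar, and let $\psi\perp\mathcal P_n$ be nonzero. Its positive and negative parts $\psi_+,\psi_-$ have the same mass $Z$, and $\psi_+/Z$ and $\psi_-/Z$ are $n$-indistinguishable. Multiplying Theorem 4.2 by $Z$ gives

$$\sum_x\psi(x)f(x)\le\frac{4\sqrt{2d}}n\sum_t\Big(\sum_{x,y}\psi_+(x)\psi_-(y)D_t(x,y)^2\Big)^{1/2}. \tag{4}$$

This also holds for $\psi=0$.

Now let $F$ and $\Psi\perp\mathcal P_n$ be vector valued, and let $g$ be a standard Gaussian vector. For any vectors $u,v,z$,

$$\mathbb E\big[\langle g,u\rangle_+\langle g,v\rangle_-\langle g,z\rangle^2\big]\le\tfrac12\,\mathbb E\big[|\langle g,u\rangle\langle g,v\rangle|\,\langle g,z\rangle^2\big]\le\tfrac32\|u\|\|v\|\|z\|^2 .$$

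The first step uses the symmetry $g\mapsto-g$. The second uses Hölder's inequality and the Gaussian fourth moment.

The function $\langle g,F\rangle$ is computed by a linear RNN of dimension $d$. Apply (4) to it with $\psi=\langle g,\Psi\rangle$, and average over $g$. By concavity of the square root,

$$\sum_x\langle\Psi(x),F(x)\rangle\le\frac{4\sqrt{3d}}n\sum_t\Big(\sum_{x,y}\|\Psi(x)\|\,\|\Psi(y)\|\,\|D_t(x,y)\|^2\Big)^{1/2}.$$

If $\sum_x\|\Psi(x)\|\le1$, the sum over $t$ is at most $s(F)$. If $\|\Psi(x)\|\le\mu(x)$ for all $x$, it is at most $s_\mu(F)$. Since $4\sqrt3<7$, Lemma 3.1 gives both parts. □

### 4.3 Using several layers

In practice linear recurrences are stacked, with nonlinearities between them. We model this as follows.

A *unit of depth 0* is a function of one position with values in $[-1,1]$. A *unit of depth $L$* has the form

$$\sigma\big(G(z_1,\dots,z_r)\big),\qquad G(z)=R\,M_r(z_r)\cdots M_1(z_1)\,h_0\in\mathbb R .$$

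Here each $z_t$ is a vector of units of smaller depth, and $M_t$ is an affine function of $z_t$ with values in $\mathbb R^{d\times d}$. The activation $\sigma$ is the identity, $\tanh$ or the logistic function. Feedforward layers, convolutions, residual connections and products of gates are special cases.

The *gain* of the unit is $\sum_{t,i}\max|\partial G/\partial z_{t,i}|$. In each maximum, the vectors $z_1,\dots,z_r$ may be evaluated on different documents.

**Theorem 4.3** (Deep networks)**.** *Let $f$ be a unit of depth $L$ in a network whose gains are all at most $\gamma$, where $\gamma\ge1$. For every even $n\ge2$ there is $p\in\mathcal P_n$ with $\max_x|f(x)-p(x)|\le2(\gamma\sqrt d)^L/n$.*

*Proof.* Fix $n$-indistinguishable $\mu,\nu$ and their matrix $\Gamma$. For a function $\phi$, let $\delta(\phi)$ be the least constant such that, for all $a,b$,

$$|\Gamma[\phi a,b]-\Gamma[a,\phi b]|\le\delta(\phi)\|a\|_\mu\|b\|_\nu .$$

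Units of depth 0 have $\delta\le4/n$ by (1).

There is a chain rule for $\delta$. Suppose that, for all $x,y$,

$$\phi(x)-\phi(y)=\sum_i\langle\alpha_i(x),\beta_i(y)\rangle\big(\phi_i(x)-\phi_i(y)\big),\qquad\|\alpha_i(x)\|\|\beta_i(y)\|\le\lambda_i .$$

Then $\delta(\phi)\le\sum_i\lambda_i\delta(\phi_i)$. To see this, expand each inner product in coordinates $l$ and use Cauchy–Schwarz in the form $\sum_l\|a\alpha_{il}\|_\mu\|b\beta_{il}\|_\nu\le\lambda_i\|a\|_\mu\|b\|_\nu$.

Since $G$ is affine in each $z_t$, telescoping gives

$$G(z(x))-G(z(y))=\sum_{t,i}Z_{t,i}(x,y)\big(z_{t,i}(x)-z_{t,i}(y)\big).$$

Here $Z_{t,i}$ is $\partial G/\partial z_{t,i}$ with the earlier inputs evaluated on $x$ and the later ones on $y$. It has rank at most $d$.

By John's theorem, a real matrix of rank at most $d$ with entries bounded by $\ell$ can be written as $\langle\alpha(x),\beta(y)\rangle$ with $\|\alpha(x)\|\|\beta(y)\|\le\ell\sqrt d$ (Linial et al. 2007)[12]. The chain rule therefore gives $\delta(G)\le\gamma\sqrt d\,\max_{t,i}\delta(z_{t,i})$.

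Each allowed activation satisfies $\sigma'(u)=\int\cos(\xi u)\,d\rho(\xi)$ for a positive measure $\rho$ of mass at most 1. For $\tanh$ and the logistic function, this is because $\operatorname{sech}^2$ has a positive Fourier transform and $\sigma'(0)\le1$. Thus

$$\sigma(u)-\sigma(v)=(u-v)\int_0^1\!\!\int\cos\big(\xi\tau u+\xi(1-\tau)v\big)\,d\rho(\xi)\,d\tau .$$

By the addition formula for cosine, the integral is an inner product of a vector depending on $u$ with one depending on $v$, both of norm at most 1. Hence $\delta(\sigma(G))\le\delta(G)$.

By induction, $\delta(f)\le4(\gamma\sqrt d)^L/n$. Taking $a=b=1$ bounds $|\mathbb E_\mu f-\mathbb E_\nu f|$ by the same quantity. Finally, any $\psi\perp\mathcal P_n$ with $\sum_x|\psi(x)|\le1$ equals $Z(\mu-\nu)$ for such a pair and some $0\le Z\le1/2$. Lemma 3.1 completes the proof. □

### 4.4 Using contiguous n-grams

Positions cannot be dropped from Theorem 2.1, since a network may treat the two halves of a document differently. They can be dropped when a single network is robust to edits at every length. Here we use unnormalized embeddings, which may grow linearly with $k$, as those of [2] do.

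**Theorem 4.4** (Ordinary BonG vectors)**.** *Let $F$ be computed on documents of all lengths by a linear RNN whose matrices do not depend on position. Suppose that inserting or deleting one word changes $F$ by at most 1. Then there is a constant $C_F$ such that, for every $n\ge1$, some matrix $A$ satisfies*

$$\|F(x)-AB_n(x)\|\le C_F\,k/n$$

*for all documents $x$ of all lengths $k\ge n$.*

*Proof.* Put $E(u,v)=F(uv)-F(u)-F(v)$. Deleting the words of $u$, or those of $v$, shows that

$$\|E(u,v)\|\le2\min(|u|,|v|)+\|F(\emptyset)\|.$$

So $E$ is bounded when either argument is fixed.

Each coordinate $e$ of $E$ is a matrix of rank at most $d+2$. Choose a largest invertible submatrix $W=(e(u_i,v_j))$. Then

$$e(u,v)=\sum_{i,j}e(u,v_j)\,(W^{-1})_{ji}\,e(u_i,v).$$

Every factor is bounded, so $\|E\|\le C_F$ everywhere, for some $C_F$.

Choose a residue modulo $n$ uniformly, and cut $x$ after each position $t<k$ with that residue. The expected number of cuts is $(k-1)/n$. So $F(x)$ is within $C_Fk/n$ of the expected sum of $F$ over the pieces.

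That expectation is $1/n$ times the sum of $F$ over all occurrences of $n$-grams in $x$ and all prefixes and suffixes of lengths $1,\dots,n-1$. It is linear in $B_n(x)$. Indeed, for $1\le|u|<n$, the indicator that $x$ starts with $u$ is $\operatorname{count}(u)-\sum_w\operatorname{count}(wu)$, and suffixes are symmetric. □

Conversely, every map $AB_n(x)$ is computed by a position-independent linear RNN and changes boundedly under an edit. Its state is an indicator of the last $n-1$ words together with a running sum. So, up to scaling and an arbitrarily small error per word, these networks compute *exactly* the compressed BonG vectors.

Functions with bounded $E$ are called quasimorphisms, and expanding them in substring counts is familiar in group theory (Grigorchuk 1995)[8]. The point here is that finite dimension forces $E$ to be bounded.

## 5 Limits of the converse

### 5.1 The rate is optimal

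**Theorem 5.1** (Matching lower bound)**.** *There is an absolute constant $C$ with the following property. For all $d\ge4$ and $n\ge\sqrt d$, there are a vocabulary, a length $k$, a distribution $\mu$, and scalar functions $f,\tilde f$ computed by diagonal, position-independent linear RNNs of dimension at most $d$, such that*

$$s_\mu(f)\le\frac{Cn}{\sqrt d},\qquad s(\tilde f)\le\frac{Cn}{\sqrt d}\log\frac{2n}{\sqrt d},$$

*and every $p\in\mathcal P_n$ has $\mathbb E_\mu|f-p|\ge1$ and $\mathbb E_\mu|\tilde f-p|\ge\frac12$.*

The first step of the proof modifies the dual polynomial of Špalek (2008)[20]. Running many sparse instances in parallel is in the spirit of the image-size lower bound of Bun et al. (2018)[7].

*Proof.* Put $r=\lfloor\sqrt d\rfloor$, $N=r^2$, $b=\lceil n/r\rceil$ and $k=bN$. Note that $b\le3n/\sqrt d$.

*Sparse strings that hide their parity.* Let $J=\{i^2:0\le i\le r\}\cup\{2,3\}$, and put

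$$\omega(j)=\prod_{j'\in J\setminus\{j\}}|j-j'|^{-1}.$$

Parities alternate along $J$ in increasing order. So Lagrange interpolation gives $\sum_{j\in J}(-1)^j\omega(j)P(j)=0$ for all polynomials $P$ of degree at most $r+1$.

For $e\in\{0,1\}$ define $\pi_e$ on $\{0,1\}^N$ as follows. Choose $j\in J$ of parity $e$ with probability proportional to $\omega(j)$, and then choose a uniform string with $j$ ones. The two normalizing constants agree, by taking $P=1$. The probability of a given pattern on $r$ coordinates is a polynomial in $j$ of degree at most $r$. Hence $\pi_0$ and $\pi_1$ are $r$-indistinguishable.

Direct calculation gives $\omega(0)^{-1}=6(r!)^2$ and, for $1\le i\le r$,

$$\omega(i^2)^{-1}=\tfrac12(r+i)!\,(r-i)!\,|(i^2-2)(i^2-3)|\ge\tfrac12(r!)^2\,|(i^2-2)(i^2-3)|.$$

For $j\in\{2,3\}$ we have $\omega(j)^{-1}=j\,(r!)^2\prod_{i=1}^r|1-j/i^2|$. The product is bounded below by a positive absolute constant.

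It follows that $\sum_jj\,\omega(j)\le C_0\,\omega(0)$ for an absolute constant $C_0$. The normalizing constant is at least $\omega(0)$, so under each $\pi_e$ the expected number of ones is at most $C_0$.

*Longer strings.* Define $\rho_e$ on $\{0,1\}^k$ by choosing uniform bits $e_1,\dots,e_b$ of total parity $e$ and concatenating independent samples of $\pi_{e_1},\dots,\pi_{e_b}$.

Any set of at most $n\le rb$ coordinates meets some block $i$ in at most $r$ places. The marginal there does not depend on $e_i$, and the other $b-1$ bits are uniform whatever $e$ is. So $\rho_0$ and $\rho_1$ are $n$-indistinguishable. Under either one, each coordinate equals 1 with probability at most $C_0/N$.

*The network.* Let $\Sigma=\{0,1\}^N$, so that a document is an $N\times k$ matrix whose columns are words. Under $\mu_e$, draw the rows independently from $\rho_e$. These two distributions are $n$-indistinguishable. Put $\mu=(\mu_0+\mu_1)/2$ and

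$$f(x)=\frac1N\sum_{i=1}^N\prod_{t=1}^k(-1)^{x_{t,i}}.$$

This is a linear RNN with $M(w)=\operatorname{diag}((-1)^{w_i})$. It equals $(-1)^e$ on the support of $\mu_e$. For $p\in\mathcal P_n$,

$$\mathbb E_\mu|f-p|\ge\tfrac12\big(\mathbb E_{\mu_0}(f-p)-\mathbb E_{\mu_1}(f-p)\big)=1 .$$

Let $|w|$ be the number of ones in the word $w$. Then $|D_t(x,y)|\le2(|x_t|+|y_t|)/N$. Under each $\mu_e$, the variable $|x_t|$ is binomial with mean at most $C_0$. Hence $s_\mu(f)=O(k/N)=O(b)$.

To obtain $\tilde f$, replace $M(w)$ by the identity whenever $|w|>K$. Then $s(\tilde f)\le4Kb$, and

$$\mathbb E_\mu|f-\tilde f|\le\frac2N\sum_t\mathbb E\big[|x_t|\,\mathbf 1[|x_t|>K]\big]\le\frac2N\sum_t2^{-K}\,\mathbb E\,4^{|x_t|}\le2b\,2^{-K}e^{3C_0}.$$

A choice of $K=O(\log2b)$ makes this at most $1/2$. □

### 5.2 Nonlinear recurrences are exponentially stronger

Theorem 4.4 already fails for one nonlinear cell. Take $h_0=0$ and $h_t=\max(0,h_{t-1}+x_t)$ on the vocabulary $\{-1,0,1\}$. An edit changes the final state by at most 1. The documents $0^n1^\ell0^n(-1)^\ell0^n$ and $0^n(-1)^\ell0^n1^\ell0^n$ have the same vector $B_n$, but their final states are $0$ and $\ell$.

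To defeat skip-grams as well, we iterate the secret sharing scheme of Shamir (1979)[18].

**Theorem 5.2** (Separation)**.** *For every $L\ge2$ there are a vocabulary, a length and a function $f$ with $s(f)\le1$ such that:*

1. *$f$ is computed by a recurrent network with $O(L^3)$ cells of $O(L\log L)$ bits each, whose update is a feedforward ReLU network of size $\operatorname{poly}(L)$.*
2. *There are $(2^L-1)$-indistinguishable distributions $\mu_0,\mu_1$, with $f=0$ on the support of $\mu_0$ and $f\ge\frac12$ on the support of $\mu_1$.*

*Consequently, no $p\in\mathcal P_{2^L-1}$ approximates $f$ uniformly with error below $\frac14$. Every linear RNN of sensitivity at most 1 that approximates $f$ uniformly to within $\frac18$ has dimension $\Omega(4^L)$.*

*Proof.* Choose a prime $q$ with $2L\le q\le4L$, and let $\Sigma=\mathbb F_q$ and $k=q^L$. The level-0 encoding of $a\in\mathbb F_q$ is $a$ itself. A level-$j$ encoding of $a$ is formed by choosing $r\in\mathbb F_q$ and concatenating level-$(j-1)$ encodings of $r+ai$, for $i=0,\dots,q-1$. Let $\mu_a$ be the distribution of the level-$L$ encoding when all choices are uniform and independent.

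Let $c_j(u,a)$ be the Hamming distance from $u$ to the set of level-$j$ encodings of $a$. Put $f(x)=c_L(x,0)/k$, so that $s(f)\le1$.

Two lines with different slopes agree at only one point. By induction, level-$j$ encodings of different symbols differ in at least $(q-1)^j$ places. So $f\ge(1-1/q)^L\ge1/2$ on the support of $\mu_1$.

We claim that the marginal of a random level-$j$ encoding on fewer than $2^j$ positions does not depend on $a$. This is trivial for $j=0$. For $j\ge1$, at most one sub-block contains $2^{j-1}$ or more of the positions. Given $r$, the sub-blocks are independent, and by induction all the others have fixed marginals. The exceptional sub-block encodes $r+ai$, which is uniform. This proves the claim, and with it part 2.

For part 1, split $u$ into sub-blocks $u_i$ and use

$$c_0(w,a)=\mathbf 1[w\ne a],\qquad c_j(u,a)=\min_r\sum_i c_{j-1}(u_i,r+ai).$$

At each level, keep $q^2$ counters for these sums, indexed by $(r,a)$, and an indicator of the current value of $i$. When a sub-block ends, add its costs to the counters. When the block ends, pass the $q$ minima to the next level and reset the counters. One further cell records the final cost.

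This uses $O(Lq^2)$ cells holding integers at most $k$. A step consists of polynomially many additions, minima, and selections of such integers by control bits. Each of these is computed exactly by a constant number of ReLU units.

The bound for $p$ holds because $p$ has the same mean under $\mu_0$ and $\mu_1$. A linear RNN within $1/8$ of $f$ has means differing by at least $1/4$. So Theorem 4.2 with $n=2^L-2$ gives the dimension bound. □

## 6 Conclusion

The sparse recovery view began with a recurrent network designed to compress n-gram features. For linear RNNs of bounded sensitivity, a version of that description holds for every choice of weights. The embedding is close to a linear compression of skip-grams of order $O(s\sqrt d/\epsilon)$, and this order is essentially optimal. Under edit robustness at all lengths, a fixed position-independent network is close to a compression of ordinary BonG vectors.

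These approximation theorems do not cover LSTMs whose gates read the recurrent state, and Theorem 5.2 rules out a polynomial bound for general nonlinear updates. Inequalities (2) and (3) do hold for every function, with the trace norms of the matrices $D_t$ in place of the dimension and sensitivity. It would be interesting to measure those norms in trained LSTMs.
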